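# Equilibrium Selection on Unknown Bounded-Degree Networks: Uniform Incentives and Local Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study equilibrium selection for the replicator equation on a network. The policymaker does not know the network, observes nothing, and can only add a time-varying gain to one entry at a time of the payoff matrix shared by all individuals. We assume bounded degrees and i.i.d. initial strategies with a known bounded density supported away from the boundary. For every randomized local algorithm, we construct a finite gain schedule, independent of the network and of its size, that brings individuals arbitrarily close to their best response to the output of the algorithm. This holds whenever that response is unique, apart from an arbitrarily small expected fraction of the population. Any number of actions is allowed; with two actions we exclude complete bipartite networks. Conversely, the outcome of any schedule at any fixed time is approximated by a local algorithm. Hence a locally checkable class of strict Nash equilibria can be approximately selected by such schedules if and only if local algorithms can approximately compute it. For common-interest games on lattice tori, we obtain nearly optimal welfare with a control effort independent of the population size. These are existence results, and we give no quantitative bound on the gains.

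## 1 Introduction

Evolutionary game theory describes populations of strategic individuals by differential equations, the best known being the replicator equation [1]. When a game has several stable equilibria, a policymaker may wish to decide which one is reached. Since individuals can rarely be addressed one by one, Zino, Ye, Calafiore and Rizzo [2] proposed acting on a single entry of the payoff matrix through a gain. For a well-mixed population with two actions, they showed that this works with little information on the game. They left populations with a network structure as an open direction.

On a network, the problem changes in nature. Equilibria are patterns, such as cuts or independent sets, and there may be exponentially many of them. The desirable ones require different individuals to do different things, while the payoff matrix treats everybody alike. Which patterns can such an instrument select, if the network is unknown and the effort per individual must stay bounded as the population grows?

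Earlier work can be grouped in three families. The first designs incentives from detailed information. It includes uniform and targeted rewards that lead a known network to consensus [3], node-wise optimal incentives [4], and individual payments that steer no-regret learners, also in unknown games [5, 6]. The second establishes controllability of a given replicator or learning system [7, 8]. Closest to our setting, Agrachev and Letrouit [9] show that generic systems with symmetries can steer finitely many states with one shared control. There the dimension is fixed, and the control depends on the states. The third family shows that graph neural networks with node identifiers or random features can simulate distributed algorithms [10, 11]. These architectures have freely designed memories and update rules. An individual in a two-action game stores one real number, whose log-odds can be moved only by its neighbors.

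In this paper, we answer the question for bounded degrees and i.i.d. initial strategies (Assumption 1 and Definition 2 give the exact conditions). The benchmark is a *local algorithm* [12, 13], in which every individual inspects a neighborhood of fixed radius and then follows an arbitrary common instruction. Theorem 1 shows that a single finite gain schedule makes almost all individuals adopt their unique best response to the output of any such algorithm. Theorem 2 shows that, on any fixed time horizon, no schedule does more than a local algorithm. Thus positive and negative results on local algorithms become results on incentives.

Technically, the schedule makes the population run the algorithm on itself, using the initial strategies as random seeds. With three or more actions, one coordinate of the strategy can be read while another is written, and the construction is short. The two-action case of [2] is much harder, because neighbors move on a line and must pass each other. We treat it with a volume estimate that is uniform in the dimension, a percolation argument that separates neighbors, and a classification of the obstacles to passing.

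Section 2 presents the model, and Section 3 the control scheme and the problem. Section 4 states the main results and derives their consequences. Sections 5 and 6 prove Theorem 1, and Section 7 concludes.

## 2 Network Games and Replicator Equation

### 2.1 Matrix game on a network

A *network* is a finite connected simple graph with $N\ge2$ nodes. Node $i$ has neighborhood $\mathcal N(i)$ and degree $d_i$. Throughout, degrees are at most a fixed $\Delta\ge 2$. We set $P_{ij}=1/d_i$ for $j\in\mathcal N(i)$ and $P_{ij}=0$ otherwise, and write $P_i$ for the $i$th row of $P$. The *ball* $\mathcal B(i,r)$ is the rooted subgraph induced by the nodes within distance $r$ of $i$. It has at most $(\Delta+1)^r$ nodes.

Each individual plays a symmetric game, with actions $1,\dots,m$ and payoff matrix $A\in\mathbb R^{m\times m}$, against every neighbor. Given a profile $s\in\{1,\dots,m\}^N$, a *best response* of $i$ is an action $a$ that maximizes $\sum_jP_{ij}A_{as_j}$. The profile is a *strict Nash equilibrium* (NE) if every $s_i$ is the unique best response of $i$.

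**Example 1 (Minority game).** For $A=\begin{bmatrix}0&1\\1&0\end{bmatrix}$, individuals want to differ from their neighbors. Maximizing the total payoff over the edges is the maximum cut problem.

**Example 2 (Local public good).** For $A=\begin{bmatrix}-\Delta&1\\0&0\end{bmatrix}$, action 1 is the best response exactly when no neighbor plays it. The strict NEs are the maximal independent sets.

### 2.2 Replicator equation

Individual $i$ has a mixed strategy $x_i$, which follows the replicator equation on a graph [14]:
$$\dot x_{ia}=x_{ia}\big((Ap_i)_a-x_i^\top Ap_i\big),\qquad p_i=\sum_jP_{ij}x_j.\tag{1}$$
Define $y_i\in\mathbb R^{m-1}$ by $y_i^a=\ln(x_{ia}/x_{im})$, and write $x_i=\sigma(y_i)$ for the inverse map. Then Eq. (1) becomes
$$\dot y_i=\sum_jP_{ij}\,B\sigma(y_j),\qquad B_{ab}=A_{ab}-A_{mb}.\tag{2}$$
The *played profile* $\hat s(t)$ is obtained by drawing each action independently from $x_i(t)$.

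**Assumption 1.** The strategies $x_i(0)$ are i.i.d. Their law is known, has a bounded density, and is supported in a compact subset of the interior of the simplex.

### 2.3 Local algorithms

**Definition 1.** Give the nodes independent *seeds*, uniform in $[0,1]$. A *local algorithm* of radius $r$ outputs a profile $s$ in which $s_i$ is a fixed measurable, isomorphism-invariant function of $\mathcal B(i,r)$ and its seeds.

## 3 Control Scheme

### 3.1 Gain schedules

As in [2], the policymaker adds a nonnegative gain to one entry of a nominal payoff matrix $\hat A$:
$$A(t)=\hat A+G(t)g(t),\tag{3}$$
where $G(t)$ has one entry equal to 1 and the others equal to 0. Unlike [2], we let this entry change over time, and we use no feedback. A *schedule* is a pair $(G,g)$ that is piecewise constant, with finitely many pieces, and has $g(t)=0$ after a final time $T$. The payment per individual is at most $\int_0^Tg\,dt$.

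It is convenient to design a richer object first. A *program* is a finite sequence of bounded Lipschitz maps $f:\mathbb R^{m-1}\to\mathbb R^{m-1}$, each run for a prescribed time in the equation
$$\dot y_i=\sum_jP_{ij}f(y_j).\tag{4}$$
The following lemma adapts a standard argument from neural approximation [15, 16].

**Lemma 1.** *Fix a program, a compact set of initial values, and $L,\varepsilon>0$. There is a schedule whose final state is within $\varepsilon$ of that of the program at every node. This holds for every network, every initial condition with values in that set, and every $\hat A$ with entries in $[-L,L]$.*

*Proof.* We use the maximum norm over the nodes. In this norm $P$ has norm 1, so all estimates are independent of the network. Call $f$ *attainable* if the claim holds for $f$ run for any time. By Gronwall's inequality, it suffices to show that every $f$ is attainable. The same inequality and the Lie–Trotter formula show that attainability is preserved by nonnegative combinations, and by locally uniform limits that are bounded and Lipschitz.

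Apply a gain of order $1/\delta$ to entry $(a,b)$ for a time $\delta\to0$. This shows that $v_a\sigma_b$ is attainable, where $v_a=e_a$ for $a<m$ and $v_m=-(1,\dots,1)$. These vectors positively span $\mathbb R^{m-1}$, so $C\sigma$ is attainable for every matrix $C$. This includes the constant maps, which translate all nodes equally. Conjugating by translations, $C\sigma(\cdot+c)$ is attainable for every $c$.

It remains to show that the translates of $\sigma_m$ span a dense space of continuous functions on any compact set. Let a compactly supported signed measure $\nu$ annihilate them. Then $\int(1+\sum_at_ae^{y^a})^{-1}d\nu=0$ for all positive $t_a$. Expanding at $t=0$ gives $\int e^{k\cdot y}d\nu=0$ for all nonnegative integer vectors $k$. Hence $\nu=0$ by the Stone–Weierstrass theorem. ∎

### 3.2 Problem formulation

**Definition 2.** A network is *admissible* if its degrees are at most $\Delta$ and, when $m=2$, it is not complete bipartite.

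The second condition only removes networks with at most $2\Delta$ nodes.

A *specification* is an isomorphism-invariant rule that declares each node satisfied or not, based on the profile in a ball of fixed radius around it. We require that a satisfied node plays its unique best response in the game $\hat A$. A specification thus describes a locally checkable class of strict NEs.

**Problem 1 (Size-independent equilibrium selection).** Consider a class of admissible networks and a specification. For every $\varepsilon>0$, design one schedule such that, on every network in the class, the expected fraction of unsatisfied nodes in $\hat s(T)$ is at most $\varepsilon$.

## 4 Equilibrium Selection Problem

### 4.1 Schedules and local algorithms

**Theorem 1.** *Let Assumption 1 hold. Fix a local algorithm, a payoff matrix $A$, and $L,\varepsilon>0$. There is a schedule with the following property. For every admissible network and every $\hat A$ with entries in $[-L,L]$, the initial condition can be coupled with the output $s$ of the algorithm so that*
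$$\mathbb E\,\frac1N\,\#\big\{i:\ i\text{ has a unique best response }a\text{ to }s\text{ in the game }A,\text{ and }x_{ia}(T)<1-\varepsilon\big\}\le\varepsilon .$$

The proof is given in Sections 5 and 6. The natural choice is $A=\hat A$, but any $A$ with the same best responses will do. The policymaker therefore needs only these best responses and a bound on the payoffs.

The converse follows from a propagation estimate of Lieb–Robinson type [17].

**Theorem 2.** *Let Assumption 1 hold. Fix $\hat A$, a schedule, a time $t$, and $\varepsilon>0$. There is a local algorithm whose output $s$ can be coupled with $\hat s(t)$ so that $\Pr(s_i\ne\hat s_i(t))\le\varepsilon$ at every node of every network with degrees at most $\Delta$.*

*Proof.* Solve Eq. (2) on the network and on $\mathcal B(i,r)$ alone, with the same initial values. Let $D_k(t)$ be the largest difference between the two solutions on $\mathcal B(i,k)$. For a constant $C$ depending only on $\hat A$ and the schedule,
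$$D_r(t)\le Ct,\qquad D_k(t)\le C\int_0^tD_{k+1}\quad(k<r).$$
Hence $D_0(t)\le(Ct)^{r+1}/(r+1)!$, which tends to 0 as $r\to\infty$. The algorithm extracts from each seed an initial strategy and an independent uniform variable. It solves the equation on the ball and uses the uniform variable to draw an action. ∎

**Corollary 1.** *Under Assumption 1, Problem 1 is solvable if and only if, for every $\varepsilon>0$, some local algorithm leaves an expected fraction at most $\varepsilon$ of unsatisfied nodes on every network in the class.*

*Proof.* Given such an algorithm, Theorem 1 with $A=\hat A$ makes $\hat s(T)$ differ from $s$ on an expected fraction at most $3\varepsilon$ of the nodes. Changing one action affects the satisfaction of a bounded number of nodes, which gives sufficiency. Necessity follows in the same way from Theorem 2. ∎

**Remark 1.** In Example 2, finitely many rounds of Luby's algorithm [18] satisfy almost all nodes, so Problem 1 is solvable when any strict NE is acceptable. On $\Delta$-regular networks of growing girth, however, independent sets produced by local algorithms have density at most $(1+o(1))\ln\Delta/\Delta$ as $\Delta\to\infty$ [19]. By Theorem 2, every schedule obeys the same bound at its final time. This is so even on bipartite networks, which have an equilibrium of density $1/2$.

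### 4.2 Welfare and exact selection

For a common-interest game, $\hat A=\hat A^\top$, define the welfare
$$U(x)=\frac1N\sum_{\{i,j\}\text{ edge}}x_i^\top\hat Ax_j .$$
After time $T$, the derivative $\dot U$ is the average over $i$ of $d_i$ times the variance of $\hat Ap_i$ under $x_i$. Hence the welfare reached at time $T$ is never lost.

**Corollary 2.** *Let Assumption 1 hold and $\hat A=\hat A^\top$. Consider a sequence of admissible networks in which the frequency of every rooted ball converges. Then*
$$\sup_{\text{schedules}}\ \liminf\ \mathbb E\,U(x(T))=\sup_{\text{local algorithms}}\ \lim\ \mathbb E\,U(s).$$
*For the tori $(\mathbb Z/n\mathbb Z)^k$, with $k$ fixed and $n\to\infty$, the common value is $\lim\max_sU(s)$.*

*Proof.* Since $\mathbb EU(\hat s(T))=\mathbb EU(x(T))$, Theorem 2 gives "$\le$".

For the reverse inequality, choose a symmetric $A$ close to $\hat A$ whose best responses are always unique. This is possible because the degrees are bounded. Extend a given algorithm by rounds in which every node draws a new seed, and switches to its best response if this seed exceeds those of its neighbors. Each switch raises $N$ times the $A$-welfare by at least a positive constant. Each node that is not best responding switches with probability at least $1/(\Delta+1)$. Therefore the limiting expected fractions of such nodes are summable over the rounds. Stop at a round where this fraction is small, and apply Theorem 1.

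On a torus, assign each node $i$ to the node with the smallest seed in $\mathcal B(i,r)$. The resulting pieces have bounded diameter, and an edge joins different pieces with probability $O(1/r)$. Choosing an optimal profile on each piece is a local algorithm that loses $O(1/r)$ in welfare. ∎

**Corollary 3.** *Let Assumption 1 hold. Fix $\hat A$, $N_0$, $\varepsilon>0$, and any isomorphism-invariant objective depending on the network and the profile. There is one schedule such that, on every admissible network that has at most $N_0$ nodes and a strict NE, $x(t)$ converges to a best strict NE with probability at least $1-\varepsilon$.*

*Proof.* An algorithm of radius $N_0$ sees the whole network and can output a best strict NE $s$, breaking ties with the seeds. By Theorem 1, $x(T)$ is as close to $s$ as we wish with probability at least $1-\varepsilon$. Near $s$, action $s_i$ beats the others by a fixed margin, so every $x_{is_i}$ then increases to 1. ∎

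## 5 Games with Three or More Actions

We first introduce some notions that are used for every $m$.

### 5.1 Colors, views and levels

Let the algorithm have radius $r$. We take $F(y_i^1(0))$ as the seed of $i$, where $F$ is the distribution function of $y_i^1(0)$. Partition the line into finitely many intervals, called *colors*. Replace the output of the algorithm by its most likely value given the colors in the ball.

As the mesh of the partition on the support tends to 0, the new output agrees with the old one with probability tending to 1, by $L^1$ convergence of conditional expectations. The colors in a ball of any fixed radius are also distinct with probability tending to 1. Both limits are uniform over networks, since there are finitely many balls. We may therefore assume that $s$ is computed from the colors, and that these are as fine as needed.

Let $B$ be associated with $A$ as in Eq. (2), and set $z_j=Be_{s_j}$. Then $(Pz)_i$ is the vector of payoff differences of $i$ against $s$. Our aim is to move $y_i$ far in this direction.

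When nodes carry labels, the *view* of depth 0 of a node is its label. Its view of depth $n+1$ consists of its view of depth $n$ and the empirical distribution of its neighbors' views of depth $n$. If the labels include colors that are distinct in $\mathcal B(j,n)$, the view of depth $n$ determines the labeled ball $\mathcal B(j,n-1)$.

Information is stored in *levels* $\ell=Pw$, starting from $w=0$. We say that $j$ *pushes* by $\alpha$ when $\alpha$ is added to $w_j$. Each operation offers finitely many amounts, so at each stage the set of *possible levels*, over all graphs with degrees at most $\Delta$, is finite. The *gap* is the minimum of 1 and the distances between distinct possible levels.

An amount is *fresh* if it is positive, is less than a quarter of the current gap, and lies outside the rational span of 1 and all amounts chosen before. As long as all amounts are zero or fresh, the level of a node determines, for each amount, the fraction of its neighbors that pushed by it. In particular, it determines the earlier levels of the node, from which we say it *descends*. Similar encodings are used for graph neural networks [20].

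### 5.2 Proof of Theorem 1 for $m\ge3$

Shrink the colors to disjoint compact intervals, losing an arbitrarily small probability. Fix $i$, and suppose that the nodes of $\mathcal B(i,r+7)$ have distinct colors.

In the first step, we store the level in the second coordinate, as $y_j^2=y_j^2(0)+\lambda\ell_j$ with $\lambda$ large. In one round, choose a fresh $\alpha(I,u)$ for every color $I$ and possible level $u$. For unit time, run a Lipschitz map with values in $[0,\lambda\,\mathrm{gap}/4]\,e_2$ such that
$$f(y)=\lambda\alpha(I,u)e_2\quad\text{if }y^1\in I\text{ and }|y^2-\lambda u|\le\lambda\,\mathrm{gap}/3 .$$
For large $\lambda$, a node with color $I$ and level $u$ remains in this region, whatever its neighbors do. It therefore pushes by exactly $\alpha(I,u)$. Thus the region where levels are computed correctly shrinks by at most one edge per round.

Run $r+5$ rounds. The level of each $j\in\mathcal B(i,2)$ then determines the colors of its neighbors and the colored balls of radius $r+3$ around them.

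Let $[j]$ be the set of nodes with the same neighborhood as $j$, and let $\bar z_j$ be the average of $z$ over $[j]$. Every neighborhood is a union of such sets, so $P\bar z=Pz$. The level of $j$ determines the colors of $[j]$ and the value $\bar z_j$. For $j\in\mathcal B(i,1)$, the value $\bar z_j$ is also determined by the set of levels of the neighbors of $j$. Indeed, these levels give $\mathcal N(j)=\bigcup_{k\in\mathcal N(j)}[k]$ and the balls around all nodes adjacent to $\mathcal N(j)$.

In the second step, we apply two shears, as in additive coupling layers [21]. Choose numbers $b(u)$, linearly independent over $\mathbb Q$, such that $b(\ell_j)$ is within $\delta$ of $\bar z_j^1$. For unit time, run a map depending only on $y^2$ that equals $Kb(u)e_1$ near $\lambda u$. This adds $K(Pb(\ell))_j$ to $y_j^1$ and changes nothing else.

The number $(Pb(\ell))_j$ has finitely many possible values, and it determines the set of levels of the neighbors of $j$. For large $K$, the coordinate $y_j^1$ therefore determines $\bar z_j$. For unit time, run a map depending only on $y^1$, with zero first component, that takes the value $K(0,\bar z_j^2,\dots,\bar z_j^{m-1})$ at these nodes.

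Now $|y_i/K-(Pz)_i|\le\delta+O(\lambda/K)$. The vector $(Pz)_i$ has finitely many possible values. For small $\delta$ and large $K$, a unique best response thus receives probability greater than $1-\varepsilon/2$. Lemma 1 yields the claim. ∎

## 6 Games with Two Actions

Now $y_i$ is a scalar. After a translation, all initial values lie in an interval $[0,Y]$.

### 6.1 Discontinuous programs

We shall use a *step program*, that is, a finite sequence of compactly supported step functions, each run for a prescribed time. An *execution* is a Lipschitz solution of Eq. (4), for almost all times, in which every node spends zero time at the jumps of the current function. We consider executions on all connected graphs with degrees at most $\Delta$, finite or infinite, starting from values in $[0,Y]$. The next lemma lets us reason about executions only.

**Lemma 2.** *Fix a step program, a radius $R$, and $\varepsilon>0$. To each ball of radius $R$, attach finitely many pairs $(E,O)$, with $E$ a Borel set and $O$ an open set of values on the ball. Suppose that every execution that starts in $E$ on such a ball ends in $O$. Then there is a program such that, on every network, the expected fraction of nodes whose ball starts in some $E$ and ends outside the corresponding $O$ is at most $\varepsilon$.*

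*Proof.* By inner regularity, we may take the sets $E$ compact, at a cost of $\varepsilon/2$. Replace each step function $f$ by a smooth $f^n$ with $|f^n|\le\sup|f|$, equal to $f$ at distance more than $1/n$ from its jumps.

Since $P_{ii}=0$, Eq. (4) preserves volume, as is classical for bimatrix games [22]. At any time, the state therefore has density at most $\beta^N$ on a cube of side $D$, with $\beta$ and $D$ independent of $n$ and of the network. For a set $Z\subset\mathbb R$ of measure $|Z|\le D$ and $\theta\in(0,1)$, a union bound gives
$$\Pr(\text{at least }\theta N\text{ coordinates lie in }Z)\le\big(2\beta D\,(|Z|/D)^\theta\big)^N.\tag{5}$$
When $|Z|$ is small, this is at most $\theta$ for every $N$. Hence the expected time that a uniformly chosen node spends within $\delta$ of a jump is at most some $\tau(\delta)$, where $\tau(\delta)\to0$ as $\delta\to0$, independently of $n$ and of the network.

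Choose $\delta_k>0$ with $\sum_{k\ge1}k(\Delta+1)^k\tau(\delta_k)\le\varepsilon/2$. Call $i$ *typical* if, for every $k$, no node of $\mathcal B(i,k)$ spends more than $1/k$ time within $\delta_k$ of a jump. By Markov's inequality, the expected fraction of atypical nodes is at most $\varepsilon/2$.

We claim that, for large $n$, the ball of a typical node that starts in $E$ ends in $O$. Otherwise, take counterexamples with $n\to\infty$. Along a subsequence, the pair $(E,O)$ is constant, the rooted networks converge ball by ball, and the trajectories converge uniformly node by node, by the Arzelà–Ascoli theorem. By typicality and Fatou's lemma, the limit spends zero time at jumps. By dominated convergence, it is an execution. It starts in $E$ and ends outside $O$, a contradiction. ∎

### 6.2 Separating neighbors

Our step program depends on a parameter $\lambda$, which is fixed at the end and is sufficiently large. After each operation, in every execution,
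$$y_i=\lambda\ell_i+\xi_i,\qquad \ell=Pw,\qquad 0\le\xi_i<C.\tag{6}$$
The number of operations, the possible levels, and $C$ do not depend on $\lambda$. We call $\xi_i$ the *residual*. Initially, $\ell=0$ and $\xi=y(0)$.

**Broadcast.** Choose a fresh $\alpha(u)$ for every possible level $u$. For unit time, let $f=\lambda\alpha(u)$ within $\lambda\,\mathrm{gap}/3$ of $\lambda u$, and $f=0$ elsewhere. As in Section 5.2, every node pushes by the amount of its level. Residuals do not change.

**Threshold.** Given a set $\mathcal U$ of possible levels and $\theta>0$, choose a fresh $\alpha$. For time $\lambda\alpha$, let $f$ be the indicator of the intervals $(\lambda u-1,\lambda u+\theta)$, $u\in\mathcal U$.

Call a node *active* if it starts in one of these intervals. All nodes move upward by at most $\lambda\alpha$, so no node enters an interval. Each node thus rises at speed at least $1/\Delta$ while it has a neighbor in an interval, and rests afterwards. An active node $j$ either *exits* at a time $\tau_j\le\Delta(\theta-\xi_j)$, or remains inside until the end and *survives*. Set $\tau_j=0$ for nodes that do not exit. Then Eq. (6) is preserved: the survivors push by $\alpha$, and $\xi$ increases by $P\tau$.

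We record two facts.

1. No two survivors are adjacent. Hence $\alpha$ appears in the levels of a survivor's neighbors but not in its own. These levels remain different under all later fresh pushes.
2. Every finite component of active nodes contains a survivor. Otherwise, its last node to exit would rest at a jump.

**Sweep$(\theta,\eta)$.** Here $\theta/\eta$ is an integer, and there are rounds $a=1,\dots,\theta/\eta$. In round $a$, go through the levels $u$ that are possible at the start of the round. For each of them, apply a threshold at $a\eta$ to the levels descending from $u$. A *cluster* is a maximal connected set of nodes that have the same level, and residuals below $\theta$, at the start of the sweep.

**Lemma 3.** *Suppose that the clusters meeting $\mathcal B(i,3)$ have at most $\kappa$ nodes. Suppose also that adjacent nodes of $\mathcal B(i,2)$ start the sweep with residuals more than $(\Delta\kappa^2+\kappa)\eta$ apart. Then no node of $\mathcal B(i,1)$ exits during the sweep. In particular, $\xi_i$ does not change.*

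*Proof.* Say that two adjacent nodes *collide* if they are active in the same operation. Only colliding nodes can exit. Colliding nodes lie in the same cluster and, by fact 1, have not survived before. By fact 2, each round with a collision in a finite cluster produces a new survivor in it. A cluster with at most $\kappa$ nodes thus has at most $\kappa$ such rounds.

Let a node $j$ of such a cluster collide in round $a$. If $a>\kappa$, one of the preceding $\kappa$ rounds had no collision in the cluster. In that round $j$ neither exited nor survived, so it was not active. Since residuals never decrease, in all cases
$$(a-\kappa)\eta\le\xi_j<a\eta$$
when the collision occurs. Each exit time is therefore at most $\Delta\kappa\eta$, and every residual in $\mathcal B(i,2)$ increases by at most $\Delta\kappa^2\eta$ in total. Colliding nodes have residuals within $\kappa\eta$ of each other, so no two nodes of $\mathcal B(i,2)$ collide. ∎

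Initially the whole network has the same level, so a sweep of the full range has unbounded clusters. We first break it up with a subcritical sweep.

**Lemma 4.** *For all $R$ and $\varepsilon>0$, there is a sequence of sweeps and broadcasts with the following property. For every node $i$, there is an event of probability at least $1-\varepsilon$, determined by the initial values within a bounded distance of $i$. On this event, in every execution, each node of $\mathcal B(i,R)$ keeps its residual and ends at a level different from those of its neighbors.*

*Proof.* Choose $\theta$ with $\Pr(y_i(0)<\theta)=1/(2\Delta)$, and call the nodes that start below $\theta$ *low*. We apply Sweep$(\theta,\eta_1)$, then $D\ge1$ broadcasts, then Sweep$(Y+1,\eta_2)$. Put $\kappa_2=(\Delta+1)^{2D+1}$ and $R_1=R+3D+6$. Choose $D,\eta_2,\kappa_1,\eta_1$, in this order, so that each of the following fails with probability at most $\varepsilon/4$.

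- For every $k\in\mathcal B(i,R+3)$, the ball $\mathcal B(k,D)$ contains a low node or is the whole network.
- Adjacent nodes of $\mathcal B(i,R+2)$ start more than $(\Delta\kappa_2^2+\kappa_2)\eta_2$ apart.
- The components of low nodes that meet $\mathcal B(i,R_1+3)$ have at most $\kappa_1$ nodes.
- Any two nodes of $\mathcal B(i,R_1+2)$ start more than $(\Delta\kappa_1^2+\kappa_1)\eta_1$ apart.

The first choice is possible because a ball of radius $D$ that is not the whole network has more than $D$ nodes. The third is possible because the expected number of low self-avoiding paths of length $n$ from a node is at most $2^{-n}$. The other two use the bounded density.

On this event, Lemma 3 applies to the first sweep throughout $\mathcal B(i,R_1)$. A low node $j$ in this ball survives exactly in the rounds $a>\xi_j/\eta_1$. Call the first such round its *name*. These names are distinct. The level of a node gives the fraction of its neighbors that survived in each round, and hence the names of its low neighbors. After the broadcasts, the level of any $k$ with $\mathcal B(k,D+1)\subseteq\mathcal B(i,R_1)$ determines the set of names in $\mathcal B(k,D+1)$.

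Let $k\in\mathcal B(i,R+3)$, and let $k'$ be at distance $2D+2$ from $k$. Some name occurs in $\mathcal B(k,D)$, and it cannot occur in the disjoint ball $\mathcal B(k',D+1)$. So $k$ and $k'$ have different levels. The clusters of the second sweep that meet $\mathcal B(i,R+3)$ therefore have at most $\kappa_2$ nodes. By Lemma 3, every node of $\mathcal B(i,R)$ keeps its residual and survives in the last round. Fact 1 yields the claim. ∎

### 6.3 Distributed protocols

After Lemma 4, apply one more broadcast. Call a node *live* if none of its neighbors had its level just before this broadcast. Its level now determines whether it is live. From here on, residuals never change. The *label* of a node is its level together with, if it is live, the color of its residual. We restrict the colors to $[0,C)$.

**Selective push.** Let $X$ be a set of labels whose levels, forming a set $\mathcal U$, descend from one live level. For unit time, let $f=\lambda\alpha$ on the sets $\lambda u+I$ with $(u,I)\in X$, and $f=0$ elsewhere. Call the operation *safe* if the following holds in every execution: for each node $k$ having a fraction $q>0$ of its neighbors labeled in $X$, the segment from $\ell_k$ to $\ell_k+q\alpha$ avoids $\mathcal U$.

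In a safe operation, exactly the nodes labeled in $X$ push by $\alpha$. Indeed, the nodes with levels in $\mathcal U$ are pairwise nonadjacent, so they rest as long as no other node meets the support of $f$. Meanwhile, the other nodes rest or follow the stated segments, at a distance from the support bounded below by a constant times $\lambda$. Since speeds are uniformly bounded, this persists to the end.

**Communication round.** For each live label $(u,I)$ at the start of the round, apply a selective push by a fresh amount to the labels $(u',I)$ with $u'$ descending from $u$. This is safe because the amount is less than the gap. Then broadcast. After $n$ such rounds, the label of a node determines its view of depth $n$ of the original labels.

Views cannot distinguish a graph from its covers [23], so some nodes may misjudge their surroundings. The following model makes every step safe regardless of such errors.

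In a *protocol*, node $i$ has a *position* $h_i$, initially its level, and a *memory*, initially its label. A push by $j$ of amount $\alpha$ adds $\alpha Pe_j$ to $h$. A protocol is a finite sequence of steps of three kinds.

- *Message step.* Each node records its position and the distribution of the pairs (memory, position) of its neighbors.
- *Individual step.* We specify a memory of a live node, a position $u$, and a rational $\alpha$. The nodes with this memory and position are *called*. Let $q_k$ be the fraction of the neighbors of $k$ that are called. A called node pushes by $\alpha$ if, for each of its neighbors $k$, the segment from $h_k$ to $h_k+q_k\alpha$ avoids $u$.
- *Collective step.* Every node $j$ pushes by a rational amount $\varphi(h_j)$. Possible positions with different values of $\varphi$ must be more than $4\max|\varphi|$ apart.

At each step there are finitely many possible memories and positions.

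**Lemma 5.** *For every protocol and $\varepsilon>0$, there is a step program that, in every execution, preserves the residuals and ends with each level within $\varepsilon$ of the final position.*

*Proof.* By induction on the steps, the entire behavior of a node is a function of its initial view of some bounded depth. Run that many communication rounds, with amounts so small that the levels change by at most $\varepsilon'<\varepsilon$. The label of a node now determines its behavior. Later amounts are rational, so this label can always be recovered from the color and from the level modulo $\mathbb Q$.

We implement the steps in order, keeping each level within $\varepsilon'$ of the position. Message steps need no action. An individual step is a selective push for the labels that prescribe pushing at this step and whose levels are within $\varepsilon'$ of $u$. These levels descend from the live level recorded in the specified memory. The finitely many segments that pass the test avoid $u$ by a positive margin, and only called nodes push. So the operation is safe for small $\varepsilon'$.

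For a collective step, run for unit time $f(y)=\lambda\varphi(h)$, where $h$ is the possible position nearest to $y/\lambda$. Cut this function off far outside the range of positions. Its jumps are more than $2\lambda\max|\varphi|$ away from every $\lambda h$, and nodes move by at most $\lambda\max|\varphi|$. For small $\varepsilon'$ and large $\lambda$, no node meets a jump. ∎

### 6.4 Obstacles to passing

An individual step never moves a neighbor past the node that pushes. We shall use collective steps to do so. We now show that they fail only in the presence of a particular symmetry.

**Definition 3.** A *mirror* is an involutive automorphism $\gamma$ that exchanges two disjoint nonempty independent sets $S_+$ and $S_-$ and fixes all other nodes, where every node of $S_+$ is adjacent to every node of $S_-$. Its *support* is $S=S_+\cup S_-$, and its *normal* is $v=\mathbf 1_{S_+}-\mathbf 1_{S_-}$.

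The nodes $k$ and $\gamma k$ have the same neighbors outside $S$, so
$$P_k-P_{\gamma k}=v/d_k\qquad(k\in S_-).\tag{7}$$

**Lemma 6.** *Let $\{i,j\}$ be an edge of a connected graph that is not complete bipartite, and let $\rho=P_i-P_j$. Suppose that the support of $\rho$ is partitioned into cells such that $\rho$ sums to zero on each cell, and $P_k-P_l$ is a multiple of $\rho$ whenever $k,l$ share a cell. Then $\rho$ is a multiple of the normal of a mirror.*

*Proof.* We may assume $d_i\le d_j$. Let $S_+$ and $S_-$ be the sets where $\rho$ is positive and negative. Every node of either set shares a cell with a node of the other. Take such a pair $k\in S_-$, $l\in S_+$, and write $P_k-P_l=c\rho$.

Node $l$ is adjacent to $i$, while $k$ is adjacent to $j$ and not to $i$. Coordinate $i$ gives $c=d_j/d_l>0$. Hence $k$ is adjacent to all of $S_+$, and $l$ to all of $S_-$. If $l$ were adjacent to $j$, coordinates $l$ and $j$ would give
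$$\frac1{d_k}=c\Big(\frac1{d_i}-\frac1{d_j}\Big),\qquad\frac1{d_k}-\frac1{d_l}=\frac c{d_i},$$
so that $1/d_l=-c/d_j<0$. Thus no node of $S_+$ is adjacent to $j$, and coordinate $j$ gives $c=d_i/d_k$.

It follows that $\rho=1/d_i$ on $S_+$ and $\rho=-1/d_j$ on $S_-$. So $P_k-P_l$ equals $1/d_k$ on $S_+$, equals $-1/d_l$ on $S_-$, and vanishes elsewhere. In particular, $S_+$ and $S_-$ are independent.

If $d_i<d_j$, then $d_k\ne d_l$, so $k$ and $l$ have no neighbors outside $S_+\cup S_-$. The graph would then be complete bipartite. Hence $d_i=d_j$, and each cell has equally many nodes in $S_+$ and in $S_-$. Match these nodes within each cell. Matched nodes have the same outside neighbors, so exchanging them is a mirror. ∎

The *blocks* are the classes of the equivalence relation generated by lying in the support of a common mirror. A node in no support is a block by itself. Let $\Gamma_Q$ be the group generated by the mirrors supported in the block $Q$.

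**Lemma 7.** *Any two nodes of a block are at distance at most 4.*

*Proof.* Let mirrors $\gamma,\gamma'$ have supports $S,S'$ with a common node $k$, say $k\in S_-$. We claim that $S'$ meets every pair $\{l,\gamma l\}$ with $l\in S_-$. Otherwise, $\gamma'$ fixes both nodes. Since $k$ is adjacent to $\gamma l$ and not to $l$, the same holds for $\gamma'k$. By Eq. (7), $\gamma'k\in S_-$. This is impossible, because $\gamma'k$ is adjacent to $k$.

Every node within distance 1 of $S$ is within distance 1 of both members of some pair, and hence of $S'$. By symmetry, intersecting supports have the same closed neighborhood. A nontrivial block thus lies in the closed neighborhood of a single support, and that support has diameter at most 2. ∎

### 6.5 Proof of Theorem 1 for $m=2$

Here $z_j$ takes two values. Replace them by nearby rationals, so that $(Pz)_i$ keeps its sign whenever $i$ has a unique best response. In that case $|(Pz)_i|\ge c$, for a constant $c>0$.

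Call a node *good* if all nodes within distance $r+10$ of it are live, have kept their initial residuals, and have distinct colors. By Lemma 4, we can ensure for each $i$ that all nodes of $\mathcal B(i,10)$ are good with probability at least $1-\varepsilon/2$.

Run one communication round, and let $h^0=Pw^0$ be the resulting levels. These are the initial positions of our protocol. If $j$ is good, each node of $\mathcal B(j,3)$ has pushed by a fresh amount that no other node of this ball used. Therefore
$$1\text{ and the numbers }w_k^0,\ k\in\mathcal B(j,3),\text{ are linearly independent over }\mathbb Q.\tag{8}$$
All amounts in the protocol are rational, so Eq. (8) holds for the current $w$ after every step.

We describe the rules for good nodes. They are functions of the memory, and a node whose memory does not fit them requests no push. The proof has four steps: choosing the targets, defining the motion, showing that the motion succeeds, and returning to schedules.

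**Step 1: targets.** Through message steps, each good node reconstructs its ball, with colors and initial positions. By Lemma 7, it finds its block $Q$. It selects $\gamma_Q\in\Gamma_Q$ maximizing
$$\sum_{k\in Q}d_kh_k^0\,(Pz)_{\gamma_Qk},$$
breaking ties by the colors. Set $z'_j=z_{\gamma_Qj}$ for $j\in Q$.

Let $\gamma$ be a mirror supported in $Q$, with normal $v$. By Eq. (7), replacing $\gamma_Q$ with $\gamma_Q\gamma$ decreases the sum by $(v\cdot w^0)(v\cdot z')\sum_{k\in S_-}1/d_k$. Hence
$$(v\cdot w^0)(v\cdot z')\ge0.\tag{9}$$
Moreover, $|v\cdot w^0|=d_k|h^0_k-h^0_{\gamma k}|$ for $k\in S_-$. This is at least the gap of the initial positions, because $k$ is live.

**Step 2: motion.** Choose an integer $K$ such that $Kc$ exceeds the absolute value of every possible initial position by at least 3. The protocol makes $n$ passes. In each pass it goes through the colors, and each node $j$ of the current color tries to push by its *quota* $Kz'_j/n$. It does so by repeating the following procedure $\Delta+1$ times. A *tie* means that $j$ and one of its neighbors have the same position.

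After a message step, $j$ computes the amount $t_j$, in the direction of its quota, at which its push would first produce a tie. If no tie occurs within the remaining quota, $t_j$ is the remaining quota. Let $H$ be the finite set of positions that can result when each node pushes by 0 or by its $t_j$.

Choose $\varphi:H\to\mathbb Q$ with the following property. For every row difference $\rho=P_i-P_j$ and every assignment of points $u_k\in H$ to its support,
$$\sum_k\rho_k\varphi(u_k)=0\quad\text{only if}\quad\sum_{k:\,u_k=u}\rho_k=0\ \text{ for all }u\in H.\tag{10}$$
Such a $\varphi$ exists, since it only has to avoid finitely many hyperplanes. Extend it to be constant near each point of $H$. For a small rational $\delta>0$, proceed as follows.

1. If there is no tie, $j$ pushes by $t_j$. Otherwise, it pushes by a rational amount that falls short of $t_j$ by at most $\delta^2$.
2. Apply the collective step $\delta\varphi$, followed by a message step.
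3. If a further push of size at most $\Delta(1+2\max|\varphi|)\delta$ in the same direction would produce a tie, $j$ pushes by a rational amount that falls short of it by at most $\delta^4$.
4. Apply the collective step $-\delta^3\varphi$.

Items 1 and 3 use one individual step for each possible memory, at the position last recorded in it. Their amounts are deducted from the quota. In every execution, each node pushes at most once in each of these items, so after item 1 all positions stay within $O(\delta)$ of $H$. For small $\delta$, the collective steps are therefore allowed.

We take $n$ large and the successive values of $\delta$ small. Then a single quota, and the total of all collective pushes of a node, are as small as we wish.

**Step 3: every node in a block of good nodes completes all its quotas.** We argue by induction on time, jointly for the nodes of such a block $Q$. Consider $j\in Q$ during pass $p$. No other node of $\mathcal B(j,3)$ has its color. Its individual pushes stop short of ties, so they are carried out.

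Let $v$ be the normal of a mirror supported in $Q$. It has at most $2\Delta$ nonzero entries. By induction, at every point of the current quota,
$$v\cdot w=v\cdot w^0+\frac pnK\,v\cdot z'+\text{error},$$
where the error is smaller than the gap of the initial positions. By Eq. (9),
$$v\cdot w\ne0.\tag{11}$$

By Eq. (8), $j$ is not tied at the start of the procedure, nor at the end of its quota. Suppose that it would tie with a neighbor $i$ at $h^*=P(w+t_je_j)$. Put $\rho=P_i-P_j$, so that $\rho_j=1/d_i\neq0$.

Let $k,l\in\mathcal B(j,2)$ satisfy $h^*_k=h^*_l$, and put $\rho'=P_k-P_l$. Both $\rho$ and $\rho'$ annihilate $w+t_je_j$. Eliminating $t_j$ gives
$$(\rho_j\rho'-\rho'_j\rho)\cdot w=0 .$$
By Eq. (8), $\rho'$ is a multiple of $\rho$.

Now partition the support of $\rho$ into cells according to the value of $h^*$. If $\rho$ summed to zero on every cell, Lemma 6 would give a mirror whose support contains $j$ and whose normal annihilates $w+t_je_j$. This contradicts Eq. (11). By Eq. (10), therefore,
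$$\chi:=\sum_k\rho_k\varphi(h^*_k)\ne0 .$$

After item 1, $|h_i-h_j|\le\delta^2$. Item 2 changes $h_i-h_j$ by $\delta\chi$. There are two cases.

- If $\chi$ has the sign of the quota, then $i$ passes $j$ by a distance of order $\delta$. Node $j$ does nothing in item 3, and item 4 is too small to undo the passage.
- Otherwise, item 3 brings $i$ within $\delta^4$ of $j$. Item 4 changes the difference by $-\delta^3\chi$, which moves $i$ past $j$.

Any other neighbor tied with $j$ at $h^*$ passes together with $i$, because its row difference is a positive multiple of $\rho$. For small $\delta$, neighbors not tied at $h^*$ do not change sides. There are finitely many cases, so one choice of $\delta$ serves all of them.

Each repetition thus either completes the quota or moves a further neighbor past $j$. Since $j$ has at most $\Delta$ neighbors, $\Delta+1$ repetitions suffice. This completes the induction. The argument does not require nodes outside $Q$ to complete their quotas, so failures do not spread.

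**Step 4: conclusion.** Suppose that all nodes of $\mathcal B(i,10)$ are good, and let $Q$ be the block of $i$. Step 3 applies to every node within distance 1 of $Q$. Automorphisms commute with $P$, and $\Gamma_{Q'}$ fixes $Q$ pointwise for $Q'\ne Q$. Hence the final positions satisfy
$$\big|h_k-h^0_k-K(Pz)_{\gamma_Qk}\big|\le1\qquad(k\in Q).$$
Apply Lemma 5 and fix $\lambda$ large. Every execution that starts in our event then ends in the following open set: for some $\gamma_Q\in\Gamma_Q$, whenever $k\in Q$ and $\gamma_Qk$ has a unique best response to $s$, node $k$ gives that action probability greater than $1-\varepsilon/2$.

This set depends on the initial values only through finitely many colors, so Lemmas 2 and 1 apply. They give a schedule under which the same conclusion, with $1-\varepsilon$ in place of $1-\varepsilon/2$, fails only on blocks covering an expected fraction at most $\varepsilon$ of the nodes. Let $\gamma$ be the product of the $\gamma_Q$ over the other blocks. The bound of Theorem 1 then holds with $s\circ\gamma$ in place of $s$.

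Finally, let $\pi$ be an independent, uniformly random automorphism of the network. The dynamics commutes with automorphisms, so the bound also holds for the pair $(x(0)\circ\pi,\ s\circ\gamma\pi)$. Its first member has the law of $x(0)$. The automorphism $\gamma\pi$ is uniform and independent of $s$, and the law of $s$ is invariant under automorphisms. So its second member has the law of $s$. This pair is the required coupling. ∎

## 7 Conclusion

We characterized the locally checkable classes of strict equilibria that can be approximately selected through a shared payoff matrix by a schedule independent of the network. For bounded degrees and i.i.d. initial strategies, and excluding complete bipartite networks when there are two actions, they are exactly those that local algorithms can approximately compute. In this regime, a policymaker who neither observes nor targets anybody can match one who gives each individual an instruction based on its neighborhood.

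Several questions remain open. First, our schedules are very large and finely tuned, and they rely on the exact, noise-free replicator equation. It would be valuable to quantify the effort needed, and to learn how much the feedback of [2] can reduce it. Second, Theorem 2 concerns fixed horizons, and times that grow with the network may allow nonlocal outcomes. Third, the few unsatisfied nodes may trigger further changes after the schedule ends. Welfare is preserved in common-interest games, but persistence in general games requires further study.

## References

[1] W. H. Sandholm, *Population Games and Evolutionary Dynamics*. MIT Press, 2010.

[2] L. Zino, M. Ye, G. C. Calafiore, and A. Rizzo, "Equilibrium selection in replicator equations using adaptive-gain control," arXiv:2407.09305, 2024.

[3] J. Riehl, P. Ramazi, and M. Cao, "Control of asynchronous imitation dynamics on networks," arXiv:1704.04416, 2017.

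[4] R. Aurachman and G. Punzo, "Node-wise dynamic optimal control for evolutionary games on general multilayer networks," arXiv:2607.29563, 2026.

[5] B. H. Zhang et al., "Steering no-regret learners to a desired equilibrium," arXiv:2306.05221, 2023.

[6] B. H. Zhang, T. Lin, Y. Chen, and T. Sandholm, "Learning a game by paying the agents," arXiv:2503.01976, 2025.

[7] V. Raju and P. S. Krishnaprasad, "Lie algebra structure of fitness and replicator control," arXiv:2005.09792, 2020.

[8] H. Zhang, S. Du, and R. Dong, "A controllability perspective on steering follow-the-regularized-leader learners in games," arXiv:2603.27081, 2026.

[9] A. Agrachev and C. Letrouit, "Generic controllability of equivariant systems and applications to particle systems and neural networks," arXiv:2404.08289, 2024.

[10] A. Loukas, "What graph neural networks cannot learn: depth vs width," *ICLR*, 2020.

[11] R. Sato, M. Yamada, and H. Kashima, "Random features strengthen graph neural networks," *SIAM Int. Conf. Data Mining*, 2021.

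[12] N. Linial, "Locality in distributed graph algorithms," *SIAM J. Comput.*, vol. 21, 1992.

[13] H. Hatami, L. Lovász, and B. Szegedy, "Limits of locally–globally convergent graph sequences," *Geom. Funct. Anal.*, vol. 24, 2014.

[14] D. Madeo and C. Mocenni, "A new mathematical model for evolutionary games on finite networks of players," arXiv:1307.1670, 2013.

[15] G. Cybenko, "Approximation by superpositions of a sigmoidal function," *Math. Control Signals Syst.*, vol. 2, 1989.

[16] Q. Li, T. Lin, and Z. Shen, "Deep learning via dynamical systems: An approximation perspective," *J. Eur. Math. Soc.*, vol. 25, 2023.

[17] E. H. Lieb and D. W. Robinson, "The finite group velocity of quantum spin systems," *Commun. Math. Phys.*, vol. 28, 1972.

[18] M. Luby, "A simple parallel algorithm for the maximal independent set problem," *SIAM J. Comput.*, vol. 15, 1986.

[19] M. Rahman and B. Virág, "Local algorithms for independent sets are half-optimal," *Ann. Probab.*, vol. 45, 2017.

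[20] K. Xu, W. Hu, J. Leskovec, and S. Jegelka, "How powerful are graph neural networks?" *ICLR*, 2019.

[21] L. Dinh, D. Krueger, and Y. Bengio, "NICE: Non-linear independent components estimation," arXiv:1410.8516, 2014.

[22] I. Eshel and E. Akin, "Coevolutionary instability of mixed Nash solutions," *J. Math. Biol.*, vol. 18, 1983.

[23] D. Angluin, "Local and global properties in networks of processors," *STOC*, 1980.
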